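# Ranking data with ordinal labels: a short proof of consistency for pairwise aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract** Clémençon, Robbiano and Vayatis (2013) showed that a Kendall median of AUC-consistent bipartite scoring rules is consistent for the volume under the ROC surface (VUS). This note gives a short, self-contained proof of their theorem. The argument follows a single quantity, the probability that a rule orders a random pair differently from an optimal rule, and consists of one truncation and two union bounds. It covers any number of labels and both modes of convergence. It also shows that two hypotheses can be dropped: the moment bound in the noise condition, and the presence of an optimal rule among the candidates.

**Keywords** K-partite ranking · Median scoring rule · Kendall tau · Volume under the ROC surface · Consistency

## 1 Introduction

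Patients are graded by the severity of a disease, and documents by their relevance to a query. Given such data, with $K$ possible grades, *K-partite ranking* asks for a real-valued score that sorts new observations according to their unseen grades. Many algorithms handle two grades (see for instance Freund et al. 2003), so it is tempting to solve several bipartite problems and merge the answers, as in Fürnkranz et al. (2009).

Clémençon, Robbiano and Vayatis (2013), hereafter CRV, merge them by taking a median for Kendall's $\tau$. Their main result, Theorem 3, says that this operation turns AUC-consistent rules into a VUS-consistent rule. Related results exist for medians of randomized bipartite rules (Clémençon, Depecker and Vayatis 2013) and for ranking median regression (Clémençon et al. 2018). For the K-partite theorem itself, the only earlier proof we know is that of CRV. It combines a comparison of ROC surfaces with two inequalities between the AUC and Kendall distances, one of which requires a noise condition.

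Much less is needed. Under the hypotheses of the theorem, all the bipartite problems prescribe the same strict order for almost every pair of observations. Consistent rules are therefore unanimous and correct on most pairs. A median can seldom contradict a unanimous vote, and a rule that orders most pairs correctly has nearly optimal VUS. Each of these assertions takes a few lines to prove.

Section 2 fixes the model, and Sect. 3 recalls the median and the performance criteria. The theorem and its three lemmas are stated in Sect. 4, where they are compared with earlier arguments. Appendix A checks two background facts on the VUS, and Appendix B contains the proof.

## 2 Optimal rules for ordinal labels

### 2.1 Setup and notation

Let $(X,Y)$ take values in $\mathbb R^d\times\{1,\dots,K\}$, with $K\ge2$. Class $k$ has probability $p_k>0$ and density $f_k$. Thus $X$ has density $f=\sum_kp_kf_k$, and the posterior probabilities are $\eta_k=p_kf_k/f$. We write $\Phi_{k,l}=f_k/f_l$ and $\Phi_k=\Phi_{k+1,k}$, and set $0/0=0$.

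Throughout, $X'$ is an independent copy of $X$, and $Z_1,\dots,Z_K$ are independent with densities $f_1,\dots,f_K$. A *scoring rule* is a measurable map $s:\mathbb R^d\to\mathbb R$. Its vote on the pair $(X,X')$ is

$$\sigma_s=\operatorname{sgn}\big(s(X')-s(X)\big)\in\{-1,0,1\}.$$

### 2.2 Optimality and assumptions

**Definition 1** (Optimal scoring rule) A rule $s^*$ is optimal if, for all $l<k$ and all $x,x'$ at which $f_l$ is positive,

$$\Phi_{k,l}(x)<\Phi_{k,l}(x')\ \Longrightarrow\ s^*(x)<s^*(x').$$

**Assumption A** An optimal scoring rule exists.

**Assumption B** For each $k<K$, the law of $\zeta_k(X)$ has no atom, where $\zeta_k=\eta_{k+1}/(\eta_k+\eta_{k+1})$.

We fix an optimal rule $s^*$, write $\sigma_*=\sigma_{s^*}$, and define the *error* of a rule $s$ by

$$e(s)=\mathbb P\{\sigma_s\ne\sigma_*\}.$$

## 3 Pairwise aggregation and performance measures

### 3.1 Median scoring rules

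The Kendall agreement of CRV (Definition 2) can be written as

$$\tau(s,s')=\mathbb E\,h(\sigma_s,\sigma_{s'}),\qquad 
h(u,v)=\begin{cases}1&\text{if }u=v\neq0,\\ 1/2&\text{if exactly one of }u,v\text{ is }0,\\ 0&\text{otherwise.}\end{cases}$$

**Definition 2** (Median scoring rule) A median of $s_1,\dots,s_{K-1}$ over a class $\mathcal S_1$ is a rule $\bar s$ such that

$$\sum_{k<K}\tau(\bar s,s_k)=\sup_{s\in\mathcal S_1}\sum_{k<K}\tau(s,s_k).$$

### 3.2 AUC and VUS

For the bipartite problem with labels $k$ and $k+1$, set

$$\mathrm{AUC}_k(s)=\mathbb P\{s(Z_k)<s(Z_{k+1})\}+\tfrac12\,\mathbb P\{s(Z_k)=s(Z_{k+1})\},$$

and denote the deficit by $\Delta_k(s)=\sup_{s'}\mathrm{AUC}_k(s')-\mathrm{AUC}_k(s)$.

We use the volume under the ROC surface in its usual probabilistic form (Scurfield 1996): $\mathrm{VUS}(s)$ is the probability that sorting by increasing $s$, with ties broken uniformly at random, lists $Z_1,\dots,Z_K$ in that order. The consistency proof needs only the bounds

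$$\mathbb P\{s(Z_1)<\dots<s(Z_K)\}\le \mathrm{VUS}(s)\le\mathbb P\{s(Z_1)\le\dots\le s(Z_K)\}.\tag{1}$$

Following CRV, we put $\mathrm{VUS}^*=\mathrm{VUS}(s^*)$. For completeness, Appendix A derives (1) directly from their geometric definition and checks that $\mathrm{VUS}^*$ is the largest possible volume.

## 4 Consistency of pairwise aggregation

### 4.1 Main result

**Definition 3** (Consistency) A sequence $(s_n)$ of random scoring rules is $\mathrm{AUC}_k$-consistent if $\Delta_k(s_n)\to0$ in probability, and VUS-consistent if $\mathrm{VUS}(s_n)\to\mathrm{VUS}^*$ in probability. Consistency is *strong* when the convergence is almost sure.

For a random rule, all criteria are evaluated on fresh observations with the rule held fixed.

**Theorem 1** *Let $\mathcal S_1$ be a class of scoring rules. Suppose that:*

1. *Assumptions A and B hold.*
2. *For each $k<K$, $(s_n^{(k)})_{n\ge1}$ is a (strongly) $\mathrm{AUC}_k$-consistent sequence in $\mathcal S_1$.*
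3. *For each $n$, $\bar s_n$ is a median of $s_n^{(1)},\dots,s_n^{(K-1)}$ over $\mathcal S_1$.*

*Then $(\bar s_n)$ is (strongly) VUS-consistent.*

*Discussion* The case $K=3$ contains Theorem 3 of CRV. They require an optimal rule to belong to $\mathcal S_1$, which they regard as their most restrictive hypothesis. Assumption A asks only that such a rule exist. Their Assumption 2 consists of Assumption B and the further condition

$$\sup_x\mathbb E\,|\zeta_k(X)-\zeta_k(x)|^{-a}<\infty\quad\text{for some }a\in(0,1),$$

which is not used here. Assumption B itself cannot simply be deleted.

*Example 1* On $[0,1]$, take $f_1=f_2=1$ and $f_3(x)=x+1/2$, so that $s^*(x)=x$ is optimal. The rule $s_1=-s^*$ maximizes $\mathrm{AUC}_1$, which is constant, and $s_2=s^*$ maximizes $\mathrm{AUC}_2$. Both are medians over $\mathcal S_1=\{s_1,s_2\}$. However, $\mathrm{VUS}(s_1)=1/8$ and $\mathrm{VUS}^*=5/24$.

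### 4.2 From the AUC to the VUS through the error

Assumptions A and B are in force in the following lemmas. The first says that a small AUC deficit forces a small error. It involves the weight

$$W_k=\frac{f_k(X)f_{k+1}(X')-f_{k+1}(X)f_k(X')}{f(X)f(X')}.$$

**Lemma 1** *For each $k<K$, $\operatorname{sgn}W_k=\sigma_*\neq0$ almost surely. Moreover, for every rule $s$ and every $t>0$,*

$$e(s)\le\mathbb P\{|W_k|\le t\}+4\Delta_k(s)/t.$$

The second passes from the bipartite rules to their median.

**Lemma 2** *If $\bar s$ is a median of $s_1,\dots,s_{K-1}$ over a class containing $s_1$, then*

$$e(\bar s)\le3\sum_{k<K}e(s_k).$$

The third passes from pairs to $K$-tuples.

**Lemma 3** *With $C=\sum_{k<K}(p_kp_{k+1})^{-1}$, every rule $s$ satisfies*

$$|\mathrm{VUS}^*-\mathrm{VUS}(s)|\le C\,e(s).$$

*Remark 1* By Lemmas 1 and 3, each sequence $(s_n^{(k)})$ is already VUS-consistent. Under these assumptions, the median only has to preserve a property that all its inputs possess.

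### 4.3 Connections with earlier arguments

The plan of going from the AUC to closeness of orderings, and back to a performance criterion, is that of CRV. The present proof saves work at each stage.

- Their Proposition 12 applies Hölder's inequality and the moment bound to inversions and to ties in turn. Lemma 1 treats both with one truncation.
- They handle the median through a triangle inequality and Kendall distances under two different mixtures. Lemma 2 considers one event, unanimity, under one law.
- They return to the AUC (Proposition 11) and then bound the VUS deficit by AUC deficits (Theorem 2). That bound uses a reparameterization of the ROC surface, a description of its support and the pointwise dominance of optimal ROC curves. The union bound of Lemma 3 replaces this entire chain.

Their intermediate inequalities carry quantitative information of independent interest, which we do not recover and which the consistency theorem does not need.

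The individual devices used here are standard. Identity (3) below is a version, allowing ties, of the excess risk formula in Clémençon et al. (2008, Example 1). Truncating the weight is customary in classification (Tsybakov 2004; Bartlett et al. 2006), and deducing convergence of a rule from convergence of its risk is known as self-calibration (Steinwart 2007). Comparing a median with one of its inputs is familiar in rank aggregation (see Ailon et al. 2008). The exchange argument in Appendix A is classical (see Hollander et al. 1977).

## 5 Conclusion

Kendall aggregation is consistent because the bipartite problems determine one common order on almost every pair, and a median rarely departs from unanimous inputs. No comparison of ROC surfaces is needed to see this. Since the three lemmas hold for arbitrary fixed rules, with constants that do not involve $\mathcal S_1$, the same proof allows the candidate class to depend on $n$ and on the data.

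## Appendix A: Two properties of the VUS

*The bounds (1) from the geometric definition* CRV define the volume for $K=3$. If $F_k$ is the distribution function of $s(Z_k)$, their surface consists of the points

$$\big(F_1(u),\,F_2(v)-F_2(u),\,1-F_3(v)\big),\qquad u<v,$$

with gaps filled linearly. The VUS is the integral of the middle coordinate over the other two, $(\alpha,\gamma)\in[0,1]^2$.

For almost every $(\alpha,\gamma)$, the corresponding thresholds are the quantiles $u=F_1^{-1}(\alpha)$ and $v=F_3^{-1}(1-\gamma)$. Filling a jump credits class 2 with a fraction of its mass at the threshold. The height therefore lies between $\mathbb P\{u<s(Z_2)<v\}$ and $\mathbb P\{u\le s(Z_2)\le v\}$, and is zero if $u>v$. When $(\alpha,\gamma)$ is uniform, $(u,v)$ has the law of $(s(Z_1),s(Z_3))$. Integration gives (1).

*Maximality of $\mathrm{VUS}^*$* Suppose Assumptions A and B hold. Let $D$ be the set of tuples $x=(x_1,\dots,x_K)$ such that all $f_k(x_i)$ are positive and $\Phi_k(x_1)<\dots<\Phi_k(x_K)$ for every $k<K$. By the first assertion of Lemma 1, the $K!$ permuted copies of $D$ partition $\{f>0\}^K$ up to a null set. Hence

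$$\mathrm{VUS}(s)=\int_D\sum_\pi q_\pi(x)\prod_{k=1}^Kf_k(x_{\pi(k)})\,dx,$$

where $q_\pi(x)$ is the probability that sorting by $s$ produces the list $x_{\pi(1)},\dots,x_{\pi(K)}$. These weights sum to one.

If $\pi(k)>\pi(k+1)$, exchanging these two entries multiplies the product by $\Phi_k(x_{\pi(k)})/\Phi_k(x_{\pi(k+1)})>1$. The product is thus largest at the identity permutation, to which $s^*$ gives weight one. So $\mathrm{VUS}(s)\le\mathrm{VUS}^*$.

## Appendix B: Proofs

### B.1 Proof of Lemma 1

By Assumption B, $0<\zeta_k(X)<1$ almost surely. So $f_k(X)>0$ almost surely, and $\Phi_k(X)$, a strictly increasing function of $\zeta_k(X)$, has no atom. Consequently

$$W_k=\frac{f_k(X)f_k(X')}{f(X)f(X')}\big(\Phi_k(X')-\Phi_k(X)\big)$$

is almost surely nonzero, and its sign is $\sigma_*$ by Definition 1.

Exchanging $X$ and $X'$ changes the sign of $\sigma_s$, so

$$2\,\mathrm{AUC}_k(s)-1=\mathbb E\left[\sigma_s\,\frac{f_k(X)f_{k+1}(X')}{f(X)f(X')}\right]=\tfrac12\,\mathbb E[\sigma_sW_k].\tag{2}$$

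The right-hand side is maximal at $s=s^*$, whence

$$4\Delta_k(s)=\mathbb E\big[|W_k|\,(1-\sigma_s\sigma_*)\big].\tag{3}$$

The integrand is nonnegative, and it exceeds $t$ on the event $\{\sigma_s\ne\sigma_*,\ |W_k|>t\}$. This event therefore has probability at most $4\Delta_k(s)/t$. ∎

### B.2 Proof of Lemma 2

For a rule $s$, put

$$L_s=1-\frac1{K-1}\sum_{k<K}h(\sigma_s,\sigma_{s_k})\in[0,1].$$

Since $s_1$ is a candidate, Definition 2 gives $\mathbb EL_{\bar s}\le\mathbb EL_{s_1}$.

Let $B$ be the event that $\sigma_{s_k}\ne\sigma_*$ for some $k$. Outside $B$ we have $L_s=1-h(\sigma_s,\sigma_*)$. As $\sigma_*\ne0$ almost surely, this equals $0$ for $s=s_1$, and is at least $1/2$ whenever $\sigma_s\ne\sigma_*$. Therefore

$$\tfrac12\big(e(\bar s)-\mathbb P(B)\big)\le\mathbb EL_{\bar s}\le\mathbb EL_{s_1}\le\mathbb P(B).$$

It follows that $e(\bar s)\le3\,\mathbb P(B)\le3\sum_{k<K}e(s_k)$. ∎

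### B.3 Proof of Lemma 3

Since $p_kf_k\le f$, the density of $(Z_k,Z_{k+1})$ is at most $(p_kp_{k+1})^{-1}$ times that of $(X,X')$. Hence $s^*$ almost surely ties none of these consecutive pairs, and (1) gives

$$\mathrm{VUS}^*=\mathbb P(E),\qquad E=\{s^*(Z_1)<\dots<s^*(Z_K)\}.$$

By the same density bound and a union bound, outside an event of probability at most $Ce(s)$, the rules $s$ and $s^*$ put every consecutive pair in the same strict order. When they do, each of the two events in (1) occurs if and only if $E$ does. Both bounds in (1) are thus within $Ce(s)$ of $\mathrm{VUS}^*$. ∎

### B.4 Proof of Theorem 1

Let $\varepsilon>0$. Since every $W_k$ is almost surely nonzero, there is a deterministic $t>0$ such that $3C\sum_{k<K}\mathbb P\{|W_k|\le t\}\le\varepsilon$. Lemmas 3, 2 and 1, applied in that order, give

$$|\mathrm{VUS}^*-\mathrm{VUS}(\bar s_n)|\le3C\sum_{k<K}e\big(s_n^{(k)}\big)\le\varepsilon+\frac{12C}{t}\sum_{k<K}\Delta_k\big(s_n^{(k)}\big)$$

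for every $n$ and every realization of the rules. The last sum tends to zero in probability, or almost surely in the strong case. As $\varepsilon$ is arbitrary, the left-hand side tends to zero in the same sense. ∎
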